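\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{rmk}{Remark}
\newtheorem{assump}{Assumption}
\def\bpi{\boldsymbol\pi}
\def\mb{\mathbf}
\def\mc{\mathcal}
\def\ol{\overline}
\def\ul{\underline}
\def\Var{\operatorname{Var}}
\def\AS{\textbf{\texttt{AB-SAGA}}}

\begin{document}
\title{Row and column stochastic weights over directed graphs:\\
a sharp threshold at directivity four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far the network parameters in the guarantee for~\AS{} can be improved by choosing its row and column stochastic weights. That guarantee charges gradient computations according to a directivity constant~$\psi\geq1$, and communication rounds according to the inverse spectral gap~$\tau$ in the Perron-weighted norms. For strongly connected graphs with~$n$ nodes and diameter at most~$D$, where $5\le D\le n$, we find the worst-case optimal~$\tau$ under every bound on~$\psi$, up to absolute constants. The trade-off has a sharp threshold: $\tau$ is of order~$nD$ for a fixed bound below~$4$, of order~$\sqrt{n}D^{3/2}$ at~$4$, and of order~$D^2$ for a fixed bound above~$4$. For bounds up to~$5$, the worst case is attained by undirected trees, on which~\AS{} itself needs that many rounds from suitable starting points, whatever its step-size. The optimal weights are explicit and use knowledge of the graph. In contrast, the usual degree-based weights have worst-case directivity~$(n!)^2\,2^{-n}$, up to factors polynomial in~$n$.
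\end{abstract}

\section{Introduction}\label{intro}
Many learning and control tasks ask a network of~$n$ nodes to solve
\[
\mb P:\quad \min_{\mb x\in\mathbb R^p}F(\mb x):=\frac1n\sum_{i=1}^n f_i(\mb x),\qquad f_i:=\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j},
\]
where only node~$i$ can access~$f_i$. When the links are directed, a common approach mixes the estimates with a row stochastic matrix~$A$ and the gradient trackers with a column stochastic matrix~$B$~\cite{AB,PP}. The method~\AS{} of Qureshi, Xin, Kar, and Khan~\cite{ABSAGA} adds variance reduction to this scheme. Apart from logarithms, the weights enter its guarantee through two numbers: a directivity constant~$\psi$, formed from the Perron vectors of~$A$ and~$B$, and an inverse spectral gap~$\tau$. In~\cite{ABSAGA}, $\psi$ is interpreted as a measure of how directed the graph is. Both numbers, however, depend on the weights, and a given graph supports many. We ask how small they can be made at the same time.

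Recent analyses of push-sum and push-pull methods sharpen the dependence on the Perron vectors and the gap for \emph{given} weights~\cite{LHXY,LLY}. Work on \emph{choosing} weights covers the two ends of our question. The value~$\psi=1$ means doubly stochastic weights. These exist on every strongly connected graph with self-loops~\cite{GC}, and optimizing them is the fastest mixing problem~\cite{BDX}, whose value is governed by vertex expansion~\cite{OTZ,LTW}. At the other end, spanning tree weights~\cite{STPP} put all of the Perron mass on a root, so that~$\psi=\infty$. The closest result to ours is due to Olesker-Taylor and Zanetti~\cite{OTZ}. On any \emph{undirected} graph of diameter~$D$, they weight a breadth-first tree to get a gap of order~$\eta/D^2$ with stationary probabilities at least~$(1-\eta)/n$; see also the lifted chains in~\cite{JSS}. We borrow their idea of routing through a root. Their criterion does not bound~$\psi$, and their construction needs links in both directions.

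Our contributions are as follows: (i) we determine the worst-case trade-off between~$\psi$ and~$\tau$ up to absolute constants, over directed and over undirected graphs, including its transition window around~$\psi=4$; (ii) for~$\psi\le5$, we show that the lower bound also applies to the rounds that~\AS{} actually uses; (iii) we show on every individual graph that a fixed bound below~$4$ gains at most a constant factor over doubly stochastic weights, while a fixed bound above~$4$ gives~$\tau=\mc O(D^2)$; (iv) we find the largest directivity of degree-based weights up to polynomial factors. The last result builds on~\cite{ACP}, where the largest ratio of two entries of a single Perron vector is determined asymptotically.

Section~\ref{design} develops the weights. Section~\ref{main} states the assumptions and the results, and Section~\ref{analysis} proves the trade-off. Section~\ref{example} treats degree-based weights, and Section~\ref{conc} concludes.

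\textbf{Basic Notation:} We write~$j\to i$ if node~$j$ can send to node~$i$. A graph is undirected if~$j\to i$ implies~$i\to j$, and distances are always measured along directed paths. The probability vectors~$\bpi_r$ and~$\bpi_c$ satisfy~$\bpi_r^\top A=\bpi_r^\top$ and~$B\bpi_c=\bpi_c$. For a vector~$\mb a$, its largest and smallest entries are~$\ol a$ and~$\ul a$, and we set~$h_r:=\ol\pi_r/\ul\pi_r$ and~$h_c:=\ol\pi_c/\ul\pi_c$. With~$\Pi_r:=\operatorname{diag}(\bpi_r)$ and~$\Pi_c:=\operatorname{diag}(\bpi_c)$, the contraction factors of~\cite{ABSAGA,SAB} are
\[
\sigma_A:=\|\Pi_r^{1/2}(A-\mb 1\bpi_r^\top)\Pi_r^{-1/2}\|_2,\qquad
\sigma_B:=\|\Pi_c^{-1/2}(B-\bpi_c\mb 1^\top)\Pi_c^{1/2}\|_2 .
\]
The two quantities we study are
\[
\psi:=\frac{\sqrt{h_rh_c}}{n\,\bpi_r^\top\bpi_c},\qquad
\tau:=\frac1{1-\max\{\sigma_A,\sigma_B\}}\in[1,\infty].
\]
Logarithms are natural. The constants in our bounds are absolute, and we make no effort to optimize them.

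\section{Weight development}\label{design}
With~$c$ and~$d$ communication rounds in its two updates, \AS{} reads
\begin{equation}\label{abs}
\mb x^{k+1}=A^c(\mb x^k-\alpha\mb w^k),\qquad
\mb w^{k+1}=B^d(\mb w^k+\mb g^{k+1}-\mb g^k),
\end{equation}
where the matrices act on the node index. The starting points~$\mb x_i^0$ are arbitrary, and~$\mb w_i^0=\mb g_i^0=\nabla f_i(\mb x_i^0)$. The SAGA estimate~$\mb g_i^k$ is a linear combination of gradients of the components~$f_{i,j}$ at the points~$\mb x_i^0,\dots,\mb x_i^k$.

Suppose that the~$f_{i,j}$ are~$\ell$-smooth and~$F$ is~$\mu$-strongly convex. Let~$\kappa:=\ell/\mu$, $M:=\max_im_i$, and~$m:=\min_im_i$. By~\cite[Theorem~1]{ABSAGA}, a suitable constant step-size gives an~$\epsilon$-optimal solution after~$\Gamma$ gradient computations per node, where
\begin{equation}\label{guarantee}
\Gamma=\mc O\Big(\max\Big\{\kappa\psi,\frac{\kappa^2M}{m},M\Big\}\log\frac1\epsilon\Big),\qquad
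c+d=\mc O\Big(\tau\log\frac{n\kappa Mh_rh_c}{m\,\bpi_r^\top\bpi_c}\Big).
\end{equation}

The undirected star shows why~$\psi$ and~$\tau$ compete. With doubly stochastic weights, the leaves together give weight at most one to the center, and~$\tau$ is at least of order~$n$. If instead~$A$ is the lazy random walk and~$B=A^\top$, then~$\tau=2$. The center now holds half of the Perron mass, so~$h_r=h_c=n-1$. Yet the denominator of~$\psi$ grows as well, and~$\psi=4(1-1/n)^2$.

Algorithm~\ref{algo} extends this example to any strongly connected graph. It starts from target masses~$\beta_i$, which we will take to have two levels, each level carrying half of the total. It joins every node to a root by a closed walk, and raises the mass of a node only where the traffic requires it. The parameter~$R$ sets the balance: a larger~$R$ disturbs the masses less but slows the mixing.

\begin{algorithm}[h]
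\caption{Row and column stochastic weights from closed walks}\label{algo}
\begin{algorithmic}[1]
\Require A strongly connected graph, a root~$o$, masses~$\beta_1,\dots,\beta_n>0$, and~$R>0$
\State For~$v\neq o$, let~$\mc C_v$ be a shortest path from~$o$ to~$v$ followed by a shortest path from~$v$ to~$o$
\State $N_{ij}\gets\sum_{v\neq o}\beta_v\cdot(\text{number of times }\mc C_v\text{ uses the link }j\to i)$
\State $s_i\gets\sum_jN_{ij}$ and~$\nu_i\gets\max\{\beta_i,\,s_i/R\}$
\State $A_{ij}\gets N_{ij}/(2R\nu_i)$ and~$B_{ij}\gets N_{ij}/(2R\nu_j)$ for~$i\neq j$
\State $A_{ii}\gets1-s_i/(2R\nu_i)$ and~$B_{ii}\gets A_{ii}$
\end{algorithmic}
\end{algorithm}

\section{Assumptions and Main Results}\label{main}
We work under the following assumptions.
\begin{assump}\label{graph}
The graph~$G$ is strongly connected, has~$n\ge10$ nodes, and has diameter at most~$D$, where~$D$ is an integer with~$5\le D\le n$.
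\end{assump}
\begin{assump}\label{weights}
The matrices~$A$ and~$B$ are nonnegative and primitive, $A$ is row stochastic, and~$B$ is column stochastic. For~$i\ne j$, we have~$A_{ij}=B_{ij}=0$ unless~$j\to i$.
\end{assump}
The two matrices need not be related, and they may depend on the whole graph. For a budget~$\Psi\geq1$, let~$\tau_G(\Psi)$ be the infimum of~$\tau$ over all weights satisfying Assumption~\ref{weights} and~$\psi\le\Psi$. Let~$\tau_{\rm dir}(n,D,\Psi)$ be the maximum of~$\tau_G(\Psi)$ over the graphs in Assumption~\ref{graph}, and let~$\tau_{\rm und}(n,D,\Psi)$ be the maximum over the undirected ones. With~$\delta:=\sqrt{D/n}$, define
\begin{equation}\label{Tdef}
T:=\begin{cases}
(4-\Psi)\,n, & 1\le\Psi\le4-\delta,\\
\sqrt{nD}, & 4-\delta\le\Psi\le4+\delta,\\
D/(\Psi-4), & 4+\delta\le\Psi\le5,\\
D, & \Psi\ge5.
\end{cases}
\end{equation}
The cases agree at their common endpoints, and always~$T\ge D$.

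\begin{theorem}\label{th1}
Under Assumptions~\ref{graph} and~\ref{weights}, for every~$\Psi\ge1$,
\[
\tau_{\rm dir}(n,D,\Psi)=\Theta(DT),\qquad
\tau_{\rm und}(n,D,\Psi)=\begin{cases}\Theta(DT),&\Psi\le5,\\ \Theta\big(1+D^2/\log^2\Psi\big),&\Psi\ge5.\end{cases}
\]
\end{theorem}

The next result carries the trade-off over to the algorithm.

\begin{theorem}\label{th2}
Let Assumptions~\ref{graph} and~\ref{weights} hold, and let~$1\le\Psi\le5$.
\begin{enumerate}
\item[(a)] Every graph has weights with~$\psi\le\Psi$ for which the guarantee~\eqref{guarantee} holds with
\[
\Gamma=\mc O\big(\max\{\kappa^2M/m,\,M\}\log(1/\epsilon)\big),\qquad c+d=\mc O\big(DT\log(n\kappa M/m)\big).
\]
\item[(b)] There are an absolute constant~$\eta>0$ and an undirected tree satisfying Assumption~\ref{graph} with the following property. For all weights with~$\psi\le\Psi$ and all~$m_1,\dots,m_n$, there are convex~$1$-smooth components on~$\mathbb R$, with~$F$ being~$\frac1{32}$-strongly convex and minimized at~$x^*=0$, and starting points~$x_i^0\in[-1,1]$, such that for every~$\alpha$, all~$c,d\geq1$, and every outcome of the sampling,
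\[
\frac1n\sum_{i=1}^n|x_i^k-x^*|^2\ge\frac1{64}\qquad\text{whenever } ck\le\eta DT .
\]
\end{enumerate}
\end{theorem}

The threshold also has a meaning on each individual graph.

\begin{theorem}\label{th3}
Let~$G$ be any strongly connected graph with~$n\ge2$ nodes and diameter~$D_G$. Then
\begin{align*}
\frac{4-\Psi}{128}\,\tau_G(1)&\le\tau_G(\Psi)\le\tau_G(1), &&\text{if }1\le\Psi<4,\\
\frac{D_G-1}{\log(n\Psi^2)}&\le\tau_G(\Psi)\le\frac{384\,D_G^2}{\min\{1,\Psi-4\}}, &&\text{if }\Psi>4.
\end{align*}
\end{theorem}

Finally, consider the degree-based weights suggested in~\cite{ABSAGA}. Give every node a self-loop, count it in both degrees, and set~$A_{ij}=1/d_i^{\rm in}$ and~$B_{ij}=1/d_j^{\rm out}$ whenever~$j\to i$.

\begin{theorem}\label{th4}
The largest directivity~$\psi_n$ of the degree-based weights over strongly connected graphs with~$n\ge2$ nodes satisfies
\[
8n^{-3}\,(n!)^2\,2^{-n}\le\psi_n\le2n^4\,(n!)^2\,2^{-n}.
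\]
\end{theorem}

We comment on these results before proving them.

\begin{rmk}
Take~$D$ constant. The worst-case optimal~$\tau$ is of order~$n$ at~$\Psi=3.99$, of order~$\sqrt n$ at~$\Psi=4$, and bounded at~$\Psi=4.01$. The bound on~$\Gamma$ has the same order in all three cases. Insisting on~$\psi=1$ can therefore cost a factor of order~$n$ in~$\tau$ without improving the order of the gradient guarantee.
\end{rmk}

\begin{rmk}
No graph forces a large~$\psi$, and for every fixed budget the worst directed graphs are no worse in order than undirected trees. The two frontiers separate only as~$\Psi$ grows, and then it is the undirected graphs that gain. For example, when~$\kappa\ge5$, the budget~$\Psi=\kappa$ leaves the order of~$\Gamma$ unchanged and gives~$\tau=\mc O(1+D^2/\log^2\kappa)$ on every undirected graph.
\end{rmk}

\begin{rmk}
For~$\Psi\le5$, our lower bound is a bound on the second eigenvalue of~$A$, so no other choice of norm avoids it. For bounded~$M$, bounded~$\kappa\geq32$, and small constant accuracy, the two parts of Theorem~\ref{th2} match in total rounds up to logarithmic factors. Part~(b) uses starting points that differ across the nodes, as~\AS{} allows. For~$\Psi>5$, we claim lower bounds only for~$\tau$.
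\end{rmk}

\section{Analysis of the trade-off}\label{analysis}
For a primitive row stochastic~$A$ with stationary distribution~$\bpi$, let~$\langle\mb u,\mb v\rangle_\pi:=\sum_i\pi_iu_iv_i$ and
\[
\mc E(\mb u):=\langle\mb u,(I-A)\mb u\rangle_\pi=\frac12\sum_{i,j}\pi_iA_{ij}(u_i-u_j)^2,\qquad
\gamma(A):=\min_{\mb u\text{ nonconstant}}\frac{\mc E(\mb u)}{\Var_\pi(\mb u)} .
\]
The first lemma is standard; see~\cite{Fill}.

\begin{lem}\label{dirichlet}
We have~$1-\sigma_A\le\gamma(A)$. If~$A_{ii}\ge\frac12$ for all~$i$, then also~$1-\sigma_A\ge\gamma(A)/2$.
\end{lem}
\begin{proof}
The number~$\sigma_A$ is the norm of~$A$ on the vectors with~$\bpi^\top\mb u=0$. For these, $\mc E(\mb u)\ge(1-\sigma_A)\|\mb u\|_\pi^2$ by Cauchy--Schwarz. Next,
\[
\|\mb u\|_\pi^2-\|A\mb u\|_\pi^2=\frac12\sum_{i,j,l}\pi_iA_{ij}A_{il}(u_j-u_l)^2\ge\sum_{i,j}\pi_iA_{ii}A_{ij}(u_i-u_j)^2 .
\]
If all~$A_{ii}\ge\frac12$, the last sum is at least~$\mc E(\mb u)$. Hence~$2(1-\sigma_A)\ge1-\sigma_A^2\ge\gamma(A)$.
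\end{proof}

\subsection{Constructing the weights}
We analyze Algorithm~\ref{algo} by the path method of~\cite{DS}.

\begin{lem}\label{walks}
On a graph of diameter at most~$D$, Algorithm~\ref{algo} returns weights that satisfy Assumption~\ref{weights}, with~$\bpi_r=\bpi_c$ proportional to~$\boldsymbol\nu$. Moreover,
\[
s_i\le2\sum_v\beta_v,\qquad \sum_i\nu_i\le\Big(1+\frac{2D}R\Big)\sum_v\beta_v,\qquad \tau\le8D(R+2D).
\]
\end{lem}
\begin{proof}
The walks are closed, so~$\sum_jN_{ij}=\sum_jN_{ji}=s_i$. Thus~$A$ is row stochastic, $B$ is column stochastic, $\boldsymbol\nu^\top A=\boldsymbol\nu^\top$, and~$B\boldsymbol\nu=\boldsymbol\nu$. The diagonal entries are at least~$\frac12$ and every node lies on a closed walk through~$o$, so both matrices are primitive. Since~$B=\Pi_rA\Pi_r^{-1}$, we have~$\sigma_A=\sigma_B$.

Each walk has at most~$2D$ links and enters any node at most twice. This gives the first two inequalities.

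For the third, take~$\mb u$ with~$u_o=0$, and let~$E_v$ be the sum of~$(u_i-u_j)^2$ over the steps of~$\mc C_v$. Every node~$i$ of~$\mc C_v$ is joined to~$o$ by at most~$D$ steps of this walk, so~$u_i^2\le DE_v$. Therefore
\[
\sum_i\nu_iu_i^2\le\sum_i\Big(\beta_i+\frac{s_i}R\Big)u_i^2\le D\Big(1+\frac{2D}R\Big)\sum_{v\ne o}\beta_vE_v .
\]
On the other hand, $\sum_{v\neq o}\beta_vE_v=4R\,\mc E(\mb u)\sum_i\nu_i$. Since~$\Var_\pi(\mb u)\le\|\mb u\|_\pi^2$, we get~$1/\gamma(A)\le4D(R+2D)$, and Lemma~\ref{dirichlet} applies.
\end{proof}

\begin{lem}\label{upper}
Let~$G$ be strongly connected with diameter at most~$D$, where~$1\le D\le n$. Then~$\tau_G(\Psi)\le384\,DT$ for all~$\Psi\ge1$, and Algorithm~\ref{algo} achieves this bound.
\end{lem}
\begin{proof}
Let~$K:=\lceil5T\rceil\le6T$. Suppose first that~$K>n/2$. Take all~$\beta_i=1$ and~$R=2n$. By Lemma~\ref{walks}, all~$\nu_i=1$, so~$\psi=1$, and~$\tau\le32nD\le384DT$.

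Now suppose that~$K\le n/2$. Take~$\beta_i=h:=(n-K)/K$ on any~$K$ nodes, $\beta_i=1$ on the others, and~$R=4K$. Then~$\tau\le8D(24T+2D)\le208DT$. We have
\[
\sum_i\beta_i=2(n-K),\qquad\sum_i\beta_i^2=nh .
\]
Lemma~\ref{walks} gives~$s_i/R\le h$, so~$1\le\beta_i\le\nu_i\le h$. Consequently,
\[
\psi\le\frac{h\,(\sum_i\nu_i)^2}{n\sum_i\beta_i^2}\le4\Big(1-\frac Kn\Big)^2\Big(1+\frac D{2K}\Big)^2\le4(1+z)^2,\qquad z:=\frac D{2K}-\frac Kn\in\Big[-\frac12,\frac1{10}\Big].
\]
In the first two cases of~\eqref{Tdef}, $D/T\le T/n$, so~$z\le-T/n$ and~$\psi\le4+6z\le4-T/n\le\Psi$. In the last two cases, $z\le D/(10T)\le1/10$, so~$\psi\le4+D/T\le\Psi$.
\end{proof}

On an undirected graph, a large budget can be spent on a drift towards the root.

\begin{lem}\label{drift}
Let~$G$ be undirected with diameter at most~$D$, and let~$0<\lambda\le1$. There are weights satisfying Assumption~\ref{weights} with~$\psi\le28e^{\lambda D}$ and~$\tau\le76/\lambda^2$.
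\end{lem}
\begin{proof}
For each~$v\ne o$, choose a shortest path from~$v$ to the root~$o$, and give its~$j$-th edge the weight~$\omega_j:=\lambda e^{\lambda j}$. Let~$N_{ij}=N_{ji}$ be the total weight on the edge~$\{i,j\}$, and let~$s_i:=\sum_jN_{ij}$. Then~$\sum_is_i\le2ne^{\lambda(D+1)}\le6ne^{\lambda D}$.

Set~$\nu_i:=1+s_i$ for~$i\ne o$, and~$\nu_o:=7ne^{\lambda D}$. Let~$A_{ij}:=N_{ij}/(2\nu_i)$ off the diagonal, complete~$A$ to a row stochastic matrix, and take~$B:=A^\top$. The diagonal entries are at least~$\frac12$, both Perron vectors are proportional to~$\boldsymbol\nu$, and~$\sigma_A=\sigma_B$. The root has at least half of the mass, so~$\psi\le\nu_o/(n/4)=28e^{\lambda D}$.

Take~$\mb u$ with~$u_o=0$. Let~$y_0,\dots,y_t=0$ be its values along one of the paths, and put~$E:=\sum_j\omega_j(y_j-y_{j-1})^2$. Cauchy--Schwarz gives~$y_0^2\le E\sum_j\omega_j^{-1}\le E/\lambda^2$. Also,
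\[
\sqrt{\omega_j}\,\max\{|y_{j-1}|,|y_j|\}\le\sum_{l\ge j}e^{-\lambda(l-j)/2}\sqrt{\omega_l}\,|y_l-y_{l-1}| .
\]
Young's convolution inequality and~$1-e^{-\lambda/2}\ge\lambda/3$ then yield~$\sum_j\omega_j(y_{j-1}^2+y_j^2)\le18E/\lambda^2$. Summing over the paths gives~$\|\mb u\|_\pi^2\le38\,\mc E(\mb u)/\lambda^2$, and Lemma~\ref{dirichlet} applies.
\end{proof}

\subsection{What a bound on the directivity forces}
The following lemma explains the value~$4$. Below it, the ratio of the extreme entries of each Perron vector is bounded. Slightly above it, this ratio can be large only if little mass sits between the two extreme levels. The proof keeps track of the deficit in the Bhatia--Davis variance inequality~\cite{BD}.

\begin{lem}\label{rigid}
Suppose that~$\psi\le\Psi$. Let~$\mb a:=n\bpi_r$ and~$J:=\frac1n\sum_i(1-a_i/\ol a)(a_i-\ul a)$. Then
\begin{equation}\label{key}
\ul a\ge\frac1{\Psi^2},\qquad 0\le\ul a\,J\le\frac{\Psi-4}8+\frac4{h_r}.
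\end{equation}
In particular, $h_r\le32/(4-\Psi)$ if~$\Psi<4$. The same statements hold for~$\bpi_c$ and~$h_c$.
\end{lem}
\begin{proof}
Let~$\mb b:=n\bpi_c$. Under the uniform distribution on the nodes, $\mb a$ and~$\mb b$ have mean one, and~$n\bpi_r^\top\bpi_c=\frac1n\sum_ia_ib_i$. This is at most~$\min\{\ol a,\ol b\}\le(\ol a\,\ol b)^{1/2}$. Hence~$\psi\ge(\ul a\,\ul b)^{-1/2}\ge\ul a^{-1/2}$, which is the first claim.

Let~$V_a:=\Var(\mb a)/h_r$ and~$V_b:=\Var(\mb b)/h_c$, with variances under the uniform distribution. Expanding~$J$ gives~$\Var(\mb a)=(\ol a-1)(1-\ul a)-\ol aJ$, and so
\[
V_a=\Big(\ul a-\frac1{h_r}\Big)(1-\ul a)-\ul aJ\le\frac14\Big(1-\frac1{h_r}\Big)^2-\ul aJ .
\]
In the same way~$V_b\le\frac14(1-1/h_c)^2$, which implies~$V_b+1/(4h_c)\le\frac14$. Applying Cauchy--Schwarz twice,
\[
\frac1\psi=\frac{1+\operatorname{Cov}(\mb a,\mb b)}{\sqrt{h_rh_c}}
\le\frac1{\sqrt{h_rh_c}}+\sqrt{V_aV_b}
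\le\Big(\frac4{h_r}+V_a\Big)^{1/2}\Big(\frac1{4h_c}+V_b\Big)^{1/2}.
\]
Thus~$4/\Psi^2\le4/h_r+\frac14-\ul aJ$. By convexity, $4/\Psi^2\ge\frac14-(\Psi-4)/8$, and~\eqref{key} follows. The roles of~$\mb a$ and~$\mb b$ can be exchanged.
\end{proof}

\subsection{The hard tree}
Let~$n$ and~$D$ be as in Assumption~\ref{graph}, let~$\Psi\le5$, and set
\[
L:=\Big\lceil\frac D{100}\Big\rceil,\qquad q:=\Big\lceil\frac{\min\{T,\sqrt{nD}\}}{100L}\Big\rceil .
\]
Join two hubs by a \emph{bridge}, a path with~$L$ edges. Attach to each hub~$q$ \emph{arms}, each a path of~$L$ new nodes. Attach all remaining nodes as leaves to the far ends of the~$2q$ arms, as evenly as possible.

The bridge and the arms use~$L+1+2qL\le n/20+4\le n/2$ nodes. Hence there are at least~$n/2\ge2q$ leaves, and every arm receives at least~$n/(8q)$ of them. The diameter is~$3L+2\le D$.

On a tree, the stationary flow across each edge is the same in both directions. Any~$A$ satisfying Assumption~\ref{weights} is therefore reversible. With~$\bpi=\bpi_r$,
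\begin{equation}\label{cap}
\pi_iA_{ij}=\pi_jA_{ji}\le\min\{\pi_i,\pi_j\},\qquad
\mc E(\mb u)=\sum_{\text{edges }\{i,j\}}\pi_iA_{ij}(u_i-u_j)^2 .
\end{equation}
If no node has a large mass, the bridge is a bottleneck. If some node does, Lemma~\ref{rigid} leaves too little mass for the arms.

\begin{lem}\label{tree}
For any weights on this tree with~$\psi\le\Psi\le5$, there is~$\mb u\in[-1,1]^n$ that equals~$1$ on at least~$n/16$ nodes, equals~$-1$ on at least~$n/16$ nodes, and satisfies~$\mc E(\mb u)\le C_0/(DT)$, where~$C_0:=4\cdot10^5$.
\end{lem}
\begin{proof}
We use the notation of Lemma~\ref{rigid}. Note that~$1/25\le\ul a\le1$, and so~$h_r\ge\ol a$.

\emph{Case 1: $\ol a\le800n/T$.} Let~$\mb u$ equal~$-1$ on one hub with its arms and leaves, equal~$1$ on the other hub with its arms and leaves, and be linear along the bridge. By~\eqref{cap},
\[
\mc E(\mb u)\le\frac{4\ol a}{nL}\le\frac{3200}{LT}\le\frac{C_0}{DT}.
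\]

\emph{Case 2: $\ol a>800n/T$.} The first case of~\eqref{Tdef} is then impossible, since there Lemma~\ref{rigid} gives~$h_r\le32n/T$. We therefore have
\[
D\le T\le\sqrt{nD},\qquad \Psi-4\le D/T,\qquad T/100\le qL\le T .
\]
In particular~$T/n\le D/T$, and~\eqref{key} yields
\begin{equation}\label{Jsmall}
J\le25\Big(\frac D{8T}+\frac T{200n}\Big)\le\frac{4D}T .
\end{equation}
Call node~$i$ \emph{light} if~$a_i\le\ol a/2$, and \emph{heavy} otherwise. Since~$\sum_ia_i=n$, there are at most~$2n/\ol a<T/400$ heavy nodes. Call an arm \emph{good} if at least~$L/2$ of its nodes are light. Fewer than~$T/(200L)\le q/2$ arms are not good, so each hub has at least~$q/2$ good arms.

The definition of~$J$ gives~$\sum_{i\text{ light}}(a_i-\ul a)\le2nJ$. The arms contain~$2qL$ nodes, so by~\eqref{Jsmall} the light nodes in the arms have total~$\bpi$-mass at most
\[
\frac{2qL}n+2J\le\frac{10D}T .
\]

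Let~$\mb u$ vanish on the bridge and on the arms that are not good. Moving outwards along a good arm with~$L'$ light nodes, change~$\mb u$ by~$\pm1/L'$ on entering a light node, and keep it constant on entering a heavy node. Use the plus sign at one hub and the minus sign at the other. Give each leaf the value of its neighbor. Then each of the values~$\pm1$ is taken by at least~$(q/2)\cdot n/(8q)=n/16$ leaves. Charging each edge on which~$\mb u$ changes to the light node it enters, \eqref{cap} gives
\[
\mc E(\mb u)\le\frac4{L^2}\cdot\frac{10D}T\le\frac{C_0}{DT}.\qedhere
\]
\end{proof}

\subsection{Proofs of the theorems}
\textbf{Proof of Theorem~\ref{th1}}: \emph{Upper bounds.} Lemma~\ref{upper} gives the bound on~$\tau_{\rm dir}$, and also the bound on~$\tau_{\rm und}$ for~$\Psi\le28^2$. For larger~$\Psi$, apply Lemma~\ref{drift} with~$\lambda=\min\{1,(\log\Psi)/(2D)\}$.

\emph{Lower bounds for~$\Psi\le5$.} Take the hard tree and the vector~$\mb u$ of Lemma~\ref{tree}. Since~$\pi_i\ge1/(25n)$ and~$(1-y)^2+(1+y)^2\ge2$ for all~$y$, we have~$\Var_\pi(\mb u)\ge1/200$. Lemma~\ref{dirichlet} then gives~$\tau\ge DT/(200C_0)$. The tree is undirected, so this bounds both~$\tau_{\rm dir}$ and~$\tau_{\rm und}$.

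\emph{Directed graphs with~$\Psi\ge5$.} Take a directed cycle on the nodes~$0,\dots,D-1$, and join the other~$n-D$ nodes to node~$0$ in both directions. The diameter is at most~$D$. By stationarity at the nodes~$1,\dots,D-1$, the flow~$\pi_iA_{i,i-1}$ has the same value~$\phi>0$ on every link of the cycle. Thus~$\pi_i\ge\phi$ on the cycle.

Let~$u_i:=\min\{i,D-i\}$ on the cycle and~$u_i:=0$ elsewhere. Then~$\mc E(\mb u)\le\phi D/2$. On the cycle, $\mb u$ takes~$t=\lfloor D/2\rfloor+1\ge3$ consecutive integer values, so
\[
\Var_\pi(\mb u)\ge\phi\,t(t^2-1)/12\ge\phi D^3/108 .
\]
Hence~$\tau\ge D^2/54$, whatever the value of~$\psi$.

\emph{Undirected graphs with~$\Psi\ge5$.} We use the Chebyshev argument of~\cite{CGY} on the hard tree built for the budget~$5$. Let~$S_+$ and~$S_-$ be the sets of leaves on its two sides. Each has at least~$n/8$ nodes, so their~$\bpi$-masses satisfy~$\pi_\pm\ge1/(8\Psi^2)$ by Lemma~\ref{rigid}.

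The matrix~$A$ is self-adjoint in~$\langle\cdot,\cdot\rangle_\pi$, and~$\sigma_A>0$ because~$A$ has a zero entry. Let~$P_L$ be the Chebyshev polynomial of degree~$L$. The sets~$S_\pm$ are more than~$L$ apart, so
\[
0=\langle\mb 1_{S_+},P_L(A/\sigma_A)\mb 1_{S_-}\rangle_\pi\ge P_L(1/\sigma_A)\,\pi_+\pi_--\sqrt{\pi_+\pi_-}.
\]
Thus~$P_L(1/\sigma_A)\le8\Psi^2$. On the other hand, $\operatorname{arcosh}(1/\sigma_A)=\operatorname{artanh}\sqrt{1-\sigma_A^2}\ge\tau^{-1/2}$, so~$P_L(1/\sigma_A)\ge\frac12e^{L/\sqrt\tau}$. We conclude that~$\tau\ge L^2/\log^2(16\Psi^2)$. Together with~$\tau\ge1$, this completes the proof.\qed

\medskip
\textbf{Proof of Theorem~\ref{th2}}: For~(a), insert the weights of Lemma~\ref{upper} into~\eqref{guarantee}. By Lemma~\ref{rigid}, each of~$h_r$, $h_c$, and~$1/(\bpi_r^\top\bpi_c)$ is at most~$25n$.

For~(b), take the hard tree and the vector~$\mb u$ of Lemma~\ref{tree}. Set
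\[
\eta:=\frac1{19200\,C_0},\qquad t_0:=\lfloor\eta DT\rfloor,\qquad \Delta_i:=\max_{0\le t\le t_0}|(A^t\mb u)_i-u_i| .
\]
We first show that~$\Delta_i>\frac12$ for at most~$n/32$ nodes. This is clear if~$t_0=0$. Otherwise, telescope~$A^t\mb u$ in steps of two, starting from~$\mb u$ or~$A\mb u$ according to the parity of~$t$. There are at most~$t_0/2$ steps, so
\[
\Delta_i^2\le2\big((A-I)\mb u\big)_i^2+t_0\sum_{s\ge0}\big(A^s(A^2-I)\mb u\big)_i^2 .
\]
The matrix~$A$ is self-adjoint. Each eigenvalue~$\lambda\in[-1,1]$ satisfies~$(1-\lambda)^2\le2(1-\lambda)$ and~$\sum_{s\ge0}\lambda^{2s}(1-\lambda^2)^2\le2(1-\lambda)$. Expanding~$\mb u$ in eigenvectors gives
\[
\sum_i\pi_i\Delta_i^2\le(4+2t_0)\,\mc E(\mb u)\le6\eta C_0=\frac1{3200}.
\]
Since~$\pi_i\ge1/(25n)$, at most~$100n/3200=n/32$ nodes have~$\Delta_i>\frac12$.

It follows that each of the sets~$U_\pm:=\{i:u_i=\pm1,\ \Delta_i\le\frac12\}$ has at least~$n/32$ nodes. For all~$j$, let
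\[
f_{i,j}(x):=\begin{cases}\frac12\min\{x,0\}^2,&i\in U_+,\\ \frac12\max\{x,0\}^2,&i\in U_-,\\0,&\text{otherwise}.\end{cases}
\]
These functions are convex and~$1$-smooth, and~$F$ is~$\frac1{32}$-strongly convex with minimizer~$0$.

Start from~$\mb x^0=\mb u$. For every~$t\le t_0$, all components of node~$i$ have zero derivative at~$(A^t\mb u)_i$. Induction in~\eqref{abs} therefore gives~$\mb x^k=A^{ck}\mb u$ and~$\mb w^k=\mb g^k=\mb 0$ as long as~$ck\le t_0$. During this time, $|x_i^k|\ge\frac12$ on~$U_+\cup U_-$, which has at least~$n/16$ nodes.\qed

\medskip
\textbf{Proof of Theorem~\ref{th3}}: Take any weights with~$\psi\le\Psi$ and finite~$\tau$, and write~$\bpi=\bpi_r$.

Let~$\Psi<4$. Define~$W_{ij}:=\pi_iA_{ij}/(2\ol\pi)$ for~$i\ne j$, and complete~$W$ to a row stochastic matrix. By stationarity of~$\bpi$, the matrix~$W$ is doubly stochastic. It is irreducible and its diagonal entries are at least~$\frac12$. For every~$\mb u$, Lemma~\ref{dirichlet} gives
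\[
\sum_i(u_i-\bpi^\top\mb u)^2\le\frac{\Var_\pi(\mb u)}{\ul\pi}\le\frac{\tau\,\mc E(\mb u)}{\ul\pi}=\tau h_r\sum_{i,j}W_{ij}(u_i-u_j)^2 .
\]
Hence~$\gamma(W)\ge1/(2h_r\tau)$. The pair~$(W,W)$ has directivity one, so Lemmas~\ref{dirichlet} and~\ref{rigid} give~$\tau_G(1)\le4h_r\tau\le128\tau/(4-\Psi)$. The other inequality holds because~$\tau_G$ is nonincreasing.

Let~$\Psi>4$. The upper bound is Lemma~\ref{upper} with~$D=D_G$, since~$T\le D/\min\{1,\Psi-4\}$. For the lower bound, put~$t:=D_G-1$ and choose~$i,j$ with~$(A^t)_{ij}=0$. The~$(i,j)$ entry of~$\Pi_r^{1/2}(A^t-\mb 1\bpi^\top)\Pi_r^{-1/2}$ is then~$-\sqrt{\pi_i\pi_j}$. By Lemma~\ref{rigid}, $1/(n\Psi^2)\le\sigma_A^t\le e^{-t/\tau}$, as required.\qed

\section{An extremal example for degree-based weights}\label{example}
The worst case for degree-based weights can be computed in closed form. Consider the nodes~$1,\dots,n$ with~$j\to i$ exactly when~$i\le j+1$. This is a forward path with all backward links, a variant of the extremal graphs in~\cite{ACP}. Its two Perron vectors decay factorially in opposite directions.

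\medskip
\textbf{Proof of Theorem~\ref{th4}}: \emph{Lower bound.} In this graph, let~$\phi_j:=\pi_c(j)/d_j^{\rm out}$ be the flow on each link leaving~$j$, and let~$\Phi_i:=\sum_{j\ge i}\phi_j$. For~$i<n$, balancing the flow out of and into~$\{1,\dots,i\}$ gives~$\phi_i=i\,\Phi_{i+1}$. Hence~$\Phi_i=\Phi_1/i!$, and~$\pi_c(i)=\Phi_{\max\{i-1,1\}}=\Phi_1/(i-1)!$.

Reversing all links and relabeling~$i$ as~$n+1-i$ preserves the graph and exchanges the two Perron vectors. With~$Z:=\sum_{j=0}^{n-1}1/j!\ge2$, we obtain
\[
\pi_c(i)=\frac1{Z\,(i-1)!},\qquad\pi_r(i)=\frac1{Z\,(n-i)!},\qquad\bpi_r^\top\bpi_c=\frac{2^{n-1}}{Z^2\,(n-1)!}.
\]
Therefore~$\psi=Z^2((n-1)!)^2/(n2^{n-1})\ge8n^{-3}(n!)^22^{-n}$.

\emph{Upper bound.} In any graph, a link~$j\to i$ implies
\begin{equation}\label{step}
\pi_c(i)\ge\pi_c(j)/d_j^{\rm out},\qquad\pi_r(j)\ge\pi_r(i)/d_i^{\rm in}.
\end{equation}
Let node~$u$ maximize~$\pi_c$ and node~$v$ maximize~$\pi_r$. Let~$n_t$ count the nodes reachable from~$u$ in at most~$t$ steps, and let~$n_t'$ count the nodes that reach~$v$ in at most~$t$ steps.

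A node at distance~$s$ from~$u$ has out-degree at most~$n_{s+1}$. If node~$i$ is at distance~$t$ from~$u$, then~$n_1<\dots<n_t$, so applying~\eqref{step} along a shortest path gives~$\pi_c(i)\ge\ol\pi_c/n_t!$. Likewise, $\pi_r(i)\ge\ol\pi_r/n_t'!$ if the distance from~$i$ to~$v$ is~$t$. In particular, $h_r,h_c\le n!$.

Now let~$u=i_0,\dots,i_l=v$ be a shortest path, and let~$t\le l$ be the largest index with~$n_t\le n/2$. Then~$\pi_c(i_t)\ge\ol\pi_c/\lfloor n/2\rfloor!$. We claim that
\[
\pi_r(i_t)\ge\frac{\ol\pi_r}{n^2\,\lfloor n/2\rfloor!}.
\]
If~$t\ge l-2$, this follows from~\eqref{step}. Otherwise~$n_{t+1}>n/2$. The sets counted by~$n_{t+1}$ and~$n'_{l-t-2}$ are disjoint, because the path is shortest. Hence~$n'_{l-t-2}<n/2$, so~$\pi_r(i_{t+2})\ge\ol\pi_r/\lfloor n/2\rfloor!$, and two applications of~\eqref{step} prove the claim.

Since~$\ol\pi_r,\ol\pi_c\ge1/n$, we get~$\bpi_r^\top\bpi_c\ge n^{-4}(\lfloor n/2\rfloor!)^{-2}$, and so~$\psi\le n^3\,n!\,(\lfloor n/2\rfloor!)^2$. Finally, $\binom n{\lfloor n/2\rfloor}\ge2^n/(n+1)$ gives~$(\lfloor n/2\rfloor!)^2\le2n\cdot n!\,2^{-n}$.\qed

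\medskip
For~$n=20$, the formula above gives~$\psi\approx10^{28}$. On the same family of graphs, Algorithm~\ref{algo} achieves~$\psi=1$ with~$\tau=\mc O(n^2)$.

\section{Conclusions}\label{conc}
We determined, up to absolute constants, the worst-case trade-off between the two network parameters of~\AS{} for a given size and diameter. Every strongly connected graph has weights with~$\psi\le5$ and~$\tau=\mc O(D^2)$. The constant~$5$ can be replaced by any fixed number above~$4$, but not by~$4$ itself. For budgets up to~$5$, the obstruction is an undirected tree, and it limits the algorithm as well as its analysis. Our weights use knowledge of the whole graph, and we have not addressed how much of the trade-off can be reached with local information only.

\begin{thebibliography}{99}
\bibitem{AB} R. Xin and U. A. Khan, ``A linear algorithm for optimization over directed graphs with geometric convergence,'' \emph{IEEE Control Systems Letters}, 2018.
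\bibitem{PP} S. Pu, W. Shi, J. Xu, and A. Nedi\'c, ``Push-pull gradient methods for distributed optimization in networks,'' \emph{IEEE Trans. Automatic Control}, 2021.
\bibitem{ABSAGA} M. I. Qureshi, R. Xin, S. Kar, and U. A. Khan, ``Variance reduced stochastic optimization over directed graphs with row and column stochastic weights,'' arXiv preprint, February 2022.
\bibitem{LHXY} L. Liang, X. Huang, R. Xin, and K. Yuan, ``Understanding the influence of digraphs on decentralized optimization: Effective metrics, lower bound, and optimal algorithm,'' arXiv:2312.04928.
\bibitem{LLY} L. Liang, G. Luo, and K. Yuan, ``On the linear speedup of the push-pull method for decentralized optimization over digraphs,'' arXiv:2506.18075.
\bibitem{GC} B. Gharesifard and J. Cort\'es, ``Distributed strategies for generating weight-balanced and doubly stochastic digraphs,'' \emph{European J. Control}, 2012.
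\bibitem{BDX} S. Boyd, P. Diaconis, and L. Xiao, ``Fastest mixing Markov chain on a graph,'' \emph{SIAM Review}, 2004.
\bibitem{OTZ} S. Olesker-Taylor and L. Zanetti, ``Geometric bounds on the fastest mixing Markov chain,'' in \emph{Proc. ITCS}, 2022.
\bibitem{LTW} L. C. Lau, K. C. Tung, and R. Wang, ``Cheeger inequalities for directed graphs and hypergraphs using reweighted eigenvalues,'' in \emph{Proc. STOC}, 2023.
\bibitem{STPP} R. You and S. Pu, ``Distributed learning over arbitrary topology: Linear speed-up with polynomial transient time,'' arXiv preprint, 2025.
\bibitem{JSS} K. Jung, D. Shah, and J. Shin, ``Distributed averaging via lifted Markov chains,'' \emph{IEEE Trans. Information Theory}, 2010.
\bibitem{ACP} S. Aksoy, F. Chung, and X. Peng, ``Extreme values of the stationary distribution of random walks on directed graphs,'' \emph{Advances in Applied Mathematics}, 2016.
\bibitem{SAB} R. Xin, A. K. Sahu, U. A. Khan, and S. Kar, ``Distributed stochastic optimization with gradient tracking over strongly-connected networks,'' in \emph{Proc. IEEE CDC}, 2019.
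\bibitem{Fill} J. A. Fill, ``Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process,'' \emph{Annals of Applied Probability}, 1991.
\bibitem{DS} P. Diaconis and D. Stroock, ``Geometric bounds for eigenvalues of Markov chains,'' \emph{Annals of Applied Probability}, 1991.
\bibitem{BD} R. Bhatia and C. Davis, ``A better bound on the variance,'' \emph{American Mathematical Monthly}, 2000.
\bibitem{CGY} F. R. K. Chung, A. Grigor'yan, and S.-T. Yau, ``Upper bounds for eigenvalues of the discrete and continuous Laplace operators,'' \emph{Advances in Mathematics}, 1996.
\end{thebibliography}
\end{document}
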